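# On the Trade-Off Between Rounds and Reads in Blind Detection of Binary Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many received bits a blind detector has to read. The detector must decide which of two binary linear codes supplied uniformly random codewords to a binary symmetric channel with known crossover probability $0<p<1/2$. It has unlimited computation, may err with probability $1/3$, and reads in rounds, choosing each round's positions from the bits seen so far. We prove that a detector with $r$ rounds and $Q$ reads can be replaced by one with $s<r$ rounds and $O(Q^{r-s+1})$ reads, where the constant depends only on $r-s$. For every fixed $p$ and $r$, we construct asymptotically good codes that attain this bound up to polylogarithmic factors, for all $s$ at once. With unlimited rounds, the saving over one round can be almost exponential. Without noise, it is only a constant factor.

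## I. Introduction

A receiver in a system with adaptive coding may have to find out which of several known codes is in use before it can decode. Balatsoukas-Stimming and Filos-Ratsikas [1] proved that the minimum distance version of this task is NP-hard. They also pointed out that latency and processing cost restrict a practical receiver to little data. We ask how these two resources trade against each other. We measure processing by the number of received bits that are read, and latency by the number of rounds in which they are requested. How much can a detector save by looking at some bits before it decides which bits to read next?

Existing detectors use parity-check statistics [2], likelihood tests [3], [4], sequential stopping rules [5], and subspace distances [6]. We know of no work on the worst-case value of choosing the positions adaptively. The closest results come from property testing, and they point in opposite directions. Ben-Sasson, Harsha, and Raskhodnikova [7] showed that adaptivity does not help in testing membership in a linear code, where only noiseless codewords must be accepted. Canonne and Gur [8] showed that, for general properties, one additional round can reduce the number of queries exponentially.

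*Contributions:* We show that noisy linear codes lie between these cases, and we determine the exact exponent of the trade-off. Section II defines the problem and records the exponential bound that follows from parity-check tests. Section III improves this to a polynomial bound for any fixed number of rounds: removing $t$ rounds from a detector with $Q$ reads leaves $O_t(Q^{t+1})$ reads. The bound does not depend on the code length or on $p$, but the transformation need not be computationally efficient. Section IV shows that the exponent $t+1$ is optimal for every $0<p<1/2$, and that the exponential bound is nearly optimal for unlimited rounds. Both statements hold for pairs of codes of the kind produced by the SplitCover operation of [1]. Section V lists open problems.

## II. Background on Detection in Rounds

### A. Notation

Logarithms and mutual information are in base 2. We write $\Delta$ for total variation distance and $\mathbf y_A$ for the restriction of a vector to a set $A$ of positions. Unless stated otherwise, $0<p<1/2$.

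Two linear codes of dimension $k$ form a *split pair* if their intersection has dimension $k-1$. Equivalently, they are two of the three codes that SplitCover returns for a suitable generator matrix of their sum. We call a pair *good* if both codes have rate at least $0.48$ and relative minimum distance at least $0.1$.

### B. The Detection Problem

> **Code Detection in $r$ Rounds**
>
> **Given:** Distinct linear codes $C_1,C_2\subseteq\mathbb F_2^n$ of equal dimension, and the crossover probability $p$.
>
> **Hidden input:** An $N\times n$ observation matrix $\mathbf X$. Its rows are independent uniform codewords of $C_i$, sent through a BSC$(p)$. The detector may fix any finite $N$ in advance.
>
> **Access:** In each of $r$ rounds, the detector reads a set of entries of $\mathbf X$. The set may depend on its random coins and on earlier rounds.
>
> **Output:** The index $i$, with probability at least $2/3$ for each $i\in\{1,2\}$.

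The *cost* of a detector is the maximum total number of entries that it reads. Let $Q_r$ be the least cost with $r$ rounds, and let $Q_\infty=\min_r Q_r$. We assume that no entry is read twice.

We repeatedly use one observation. Once the coins are fixed, a transcript consistent with the detector's choices occurs exactly when the entries listed in it take the listed values.

### C. Parity-Check Tests

The following baseline combines standard arguments from [2] and [7].

**Lemma 1.** *Let $0\le p<1/2$, and let $w_*$ be the least weight of a vector that is a parity check of exactly one of the two codes. Then*
$$w_*\le Q_\infty\le Q_1=O\big(w_*(1-2p)^{-2w_*}\big).$$

*Proof.* On any set of fewer than $w_*$ coordinates, the projections of the two codes have the same dual, so they are equal. A transcript with fewer than $w_*$ entries therefore has the same probability under both codes.

For the upper bound, evaluate a check of weight $w_*$ that belongs to exactly one code. Its bias is $(1-2p)^{w_*}$ under that code and zero under the other, so $O((1-2p)^{-2w_*})$ rows suffice. ∎

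Thus rounds save only a constant factor when $p=0$. For $p>0$, the lemma gives $Q_1\le 2^{O_p(Q_\infty)}$.

## III. The Cost of Removing Rounds

**Theorem 2.** *There is an absolute constant $K$ such that, for every pair of codes as above, every $0<p<1/2$, and all $1\le s<r$,*
$$Q_s\le (Kt)^{2t+2}\,Q_r^{\,t+1},\qquad t=r-s.$$

We remove the last round repeatedly. Let $A$ be the set of positions read before that round. The last round may request any of exponentially many sets, depending on the bits found in $A$. We read one set $U$ instead, chosen so that no further small set reveals much about the transmitted bits in $A$. We then simulate the last round from $U$.

Choosing $U$ by exhausting a mutual information budget is familiar from pinning and correlation rounding [9], [10]. That method gives a guarantee only on average over the bits found in $A$. This is insufficient here, because those bits select the last round. Linearity turns the average guarantee into one that holds for every outcome.

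Regard $\mathbf X$ as one vector $\mathbf Y=\mathbf c+\mathbf e$, where $\mathbf c$ is uniform in the linear code $D_i=C_i^N$ and $\mathbf e$ is the noise. Put $D_0=D_1+D_2$. For $i\in\{0,1,2\}$, let $P_i$ and $I_i$ denote probability and mutual information when $\mathbf c$ is uniform in $D_i$. Let $P_i^W$ be the corresponding law of $\mathbf Y_W$.

> **Algorithm 1: Saturate$(A,M,\tau)$**
>
> 1. Define $\Psi(U)=I_1(\mathbf c_A;\mathbf Y_U)+I_2(\mathbf c_A;\mathbf Y_U)$, and set $U=\emptyset$.
> 2. While some $V$ disjoint from $A$ has $|V|\le M$ and $\Psi(U\cup V)>\Psi(U)+\tau^2$, replace $U$ by $U\cup V$.
> 3. Return $U$.

The algorithm depends on the codes but does not read $\mathbf Y$.

**Lemma 3.** *Let $Q,M\ge1$, $0<\tau\le1$, and $|A|\le Q$. Suppose that $\Delta(P_1^W,P_2^W)\le\tau$ whenever $|W|\le3QM/\tau^2$. Then the set $U$ returned by Algorithm 1 has the following properties.*

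1. *It is disjoint from $A$, and $|U|\le2QM/\tau^2$.*
2. *Let $V$ be disjoint from $A$ with $|V|\le M$. Let $\kappa(\cdot\mid\mathbf z)$ be the law of $\mathbf Y_V$ given $\mathbf Y_U=\mathbf z$ under $P_0$, and draw $\widetilde{\mathbf Y}_V$ from $\kappa(\cdot\mid\mathbf Y_U)$. Under each of $P_1,P_2$, and conditioned on any value of $\mathbf Y_A$, the laws of $\mathbf Y_V$ and $\widetilde{\mathbf Y}_V$ are within distance $3\tau$.*

*Proof.* Since $0\le\Psi\le2Q$, the algorithm adds at most $2Q/\tau^2$ sets. This proves the first property.

Fix $V$ and $i\in\{1,2\}$. Under $P_i$, let $\mu(\cdot\mid\mathbf a,\mathbf z)$ be the law of $\mathbf Y_V$ given $\mathbf c_A=\mathbf a$ and $\mathbf Y_U=\mathbf z$. Let $\nu(\cdot\mid\mathbf z)$ be its law given only $\mathbf Y_U=\mathbf z$. Define
$$g(\mathbf a,\mathbf z)=\Delta\big(\mu(\cdot\mid\mathbf a,\mathbf z),\kappa(\cdot\mid\mathbf z)\big).$$
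All expectations below are under $P_i$.

We first bound the average of $g$. The stopping rule gives $I_i(\mathbf c_A;\mathbf Y_V\mid\mathbf Y_U)\le\tau^2$. By the inequalities of Pinsker and Jensen,
$$\mathbb E\,\Delta\big(\mu(\cdot\mid\mathbf c_A,\mathbf Y_U),\nu(\cdot\mid\mathbf Y_U)\big)\le\tau.\tag{1}$$

Adding an independent uniform codeword of $D_i$ preserves $P_i$ and turns $P_{3-i}$ into $P_0$. Hence $\Delta(P_i^W,P_0^W)\le\Delta(P_1^W,P_2^W)$ for every $W$. Since $|U\cup V|\le3QM/\tau^2$, the triangle inequality gives
$$\mathbb E\,\Delta\big(\nu(\cdot\mid\mathbf Y_U),\kappa(\cdot\mid\mathbf Y_U)\big)\le\Delta(P_i^{U\cup V},P_0^{U\cup V})+\Delta(P_i^U,P_0^U)\le2\tau.\tag{2}$$
Together, (1) and (2) give $\mathbb E\,g(\mathbf c_A,\mathbf Y_U)\le3\tau$.

We next show that conditioning on $\mathbf Y_A$ does not change this average. Translation by any $\mathbf c'\in D_i$ preserves both $P_i$ and $P_0$. Replacing $(\mathbf a,\mathbf z)$ by $(\mathbf a+\mathbf c'_A,\mathbf z+\mathbf c'_U)$ therefore translates both $\mu$ and $\kappa$ by $\mathbf c'_V$, which leaves $g$ unchanged. Taking $\mathbf c'=\mathbf c$ yields
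$$g(\mathbf c_A,\mathbf Y_U)=g(\mathbf 0,\mathbf e_U).\tag{3}$$
The right side is independent of $\mathbf Y_A$, because $U$ and $A$ are disjoint.

Finally, $\mathbf e_A$ is independent of $(\mathbf c,\mathbf e_{U\cup V})$. Given $(\mathbf c_A,\mathbf Y_U,\mathbf Y_A)$, the vector $\mathbf Y_V$ thus still has law $\mu(\cdot\mid\mathbf c_A,\mathbf Y_U)$. By convexity of $\Delta$ and (3), the distance in the second property is at most
$$\mathbb E[g(\mathbf c_A,\mathbf Y_U)\mid\mathbf Y_A=\mathbf y]=\mathbb E\,g(\mathbf c_A,\mathbf Y_U)\le3\tau$$
for every $\mathbf y$. ∎

*Proof of Theorem 2.* Take an $r$-round detector of cost $Q=Q_r$, and set
$$\tau=\frac1{36t},\qquad L=Q\left(\frac{3Q}{\tau^2}\right)^t.$$

Suppose first that $\Delta(P_1^W,P_2^W)>\tau$ for some $W$ with $|W|\le L$. Some event on $W$ then has probabilities that differ by more than $\tau$ under the two codes. Estimating its probability from $O(\tau^{-2})$ independent observation matrices gives a one-round detector of cost $O(L/\tau^2)$.

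Otherwise, consider a detector with $j\ge2$ rounds that reads at most $Q$ entries before its last round and at most $M$ entries in that round. Assume that $3QM/\tau^2\le L$, and fix the coins. After round $j-2$, the detector knows the set $A$ of all positions in rounds $1,\dots,j-1$. We let it also read $U=\text{Saturate}(A,M,\tau)$ in round $j-1$. It then computes the set $V$ that it would request next, and uses $\widetilde{\mathbf Y}_V$ in place of $\mathbf Y_V$.

Conditioning on a transcript of the original first $j-1$ rounds fixes $A$ and $V$, and amounts to conditioning on a value of $\mathbf Y_A$. By Lemma 3, the success probability falls by at most $3\tau$ under each code. The new detector has $j-1$ rounds. It reads at most $Q$ entries before its last round and at most $Q+2QM/\tau^2\le3QM/\tau^2$ entries in that round.

Apply this step $t$ times, starting with $M=Q$. The result has $s$ rounds, cost at most $Q+L$, and success probability at least $2/3-3t\tau=7/12$. A majority vote over a constant number of parallel runs on fresh observations restores $2/3$.

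In both cases $Q_s=O(t^2L)$, which proves the theorem. ∎

**Example 1.** Linearity cannot be dropped. Let a codeword consist of a $q$-bit address and a table of $2^q$ bits. The addressed entry is $0$ in the first code and $1$ in the second, and everything else is free. Repeat every bit $O_p(\log q)$ times. Two rounds then need $O_p(q\log q)$ reads. One round of $L$ reads meets the addressed entry with probability at most $L2^{-q}$, so it needs $L\ge2^q/3$.

## IV. Codes for Which Every Round Counts

**Theorem 4.** *Fix $0<p<1/2$ and $r\ge2$. For every sufficiently large $m$, there is a good split pair of length $m^{O(r^2)}$ such that*
$$Q_r=O(m\log^2m),\qquad Q_s=\Omega\!\left(\frac{m^{r-s+1}}{\log^{r-s}m}\right)\quad(1\le s\le r).$$
*The constants in these two bounds depend only on $p$ and $r$.*

In particular, the exponent in Theorem 2 cannot be lowered for any $r$ and $s$. The next theorem shows that the bound $Q_1\le2^{O_p(Q_\infty)}$ is optimal up to a squared logarithm in the exponent.

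**Theorem 5.** *Fix $0<p<1/2$. For every integer $r\ge2$, there is a good split pair with*
$$Q_\infty=O_p(r\log^2r),\qquad Q_1\ge\tfrac13(3/2)^{r-1}.$$

Both constructions follow the pointer-chasing pattern used to separate rounds in [8] and [11]. The address in Example 1 is a nonlinear constraint, so we let the channel noise supply the pointers instead. We store bits in short blocks, called *locks*, that the noise leaves either reliably readable or unreadable. The readable locks at a node of a tree determine which child is worth visiting.

### A. Locks

A lock is Wyner's coset encoding [12], operated at the decoding threshold. We use the leftover hash lemma [13] in the following form. If a random vector $\mathbf e$ takes each value with probability at most $\beta$, and $\mathbf M$ is an independent uniform binary matrix with $j$ rows, then
$$\mathbb E_{\mathbf M}\,\Delta(\mathbf M\mathbf e,\text{uniform})\le\tfrac12\sqrt{2^j\beta}.$$

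**Lemma 6.** *For $0<\delta<1/2$, there are a linear code $\Lambda$ of length $O_p(\log^2(1/\delta))$ and a nonzero linear functional $\chi$ on $\Lambda$ with the following properties. Store a bit $b$ as a uniform $\mathbf c\in\Lambda$ with $\chi(\mathbf c)=b$, and send it through a BSC$(p)$.*

1. *The output laws for $b=0$ and $b=1$ are within distance $2/3$.*
2. *There is a decoder that returns a bit with probability at least $2/5$, and returns a wrong bit with probability at most $\delta$. Both events depend only on the noise.*

We say that the lock *opens* when the decoder returns a bit.

*Proof.* Put $\lambda=\lceil\log(1/\delta)\rceil+20$. For noise of length $\ell$, let $\imath(\mathbf e)=-\log\Pr[\mathbf e]$ and $u=\lfloor\mathbb E\,\imath\rfloor$. The variable $\imath$ is a sum of $\ell$ i.i.d. terms with positive variance. By the Berry–Esseen theorem, for some $\ell=O_p(\lambda^2)$, each of the sets
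$$T=\{\imath\le u-\lambda\},\qquad T'=\{\imath\ge u+\lambda\}$$
has probability at least $2/5$. Note that $|T|\le2^{u-\lambda}$.

Choose a uniform $u\times\ell$ matrix $\mathbf H$ and a uniform vector $\mathbf f$. Set $\Lambda=\ker\mathbf H$ and $\chi(\mathbf c)=\mathbf f\cdot\mathbf c$. On input $\mathbf y$, the decoder looks for the first $\hat{\mathbf e}\in T$ with $\mathbf H\hat{\mathbf e}=\mathbf H\mathbf y$. If there is one, it returns $\mathbf f\cdot(\mathbf y+\hat{\mathbf e})$.

Since $\mathbf H\mathbf y=\mathbf H\mathbf e$, opening and erring depend only on $\mathbf e$. The lock opens whenever $\mathbf e\in T$. An error requires a different element of $T$ with the same syndrome as $\mathbf e$. Averaged over $\mathbf H$, this has probability at most $|T|2^{-u}\le2^{-\lambda}$.

Conditioned on $T'$, each noise vector has probability at most $\frac52\,2^{-u-\lambda}$. The conditional law of $(\mathbf H\mathbf e,\mathbf f\cdot\mathbf e)$ is therefore, on average, within $\frac12\sqrt{5\cdot2^{-\lambda}}<0.002$ of uniform. By Markov's inequality, we can fix $\mathbf H,\mathbf f$ for which this distance is at most $0.01$ and the error probability is at most $3\cdot2^{-\lambda}\le\delta$. The map $(\mathbf H,\mathbf f)$ is then surjective, so $\chi$ is nonzero on $\Lambda$.

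The output $\mathbf y$ is uniform subject to $(\mathbf H\mathbf y,\mathbf f\cdot\mathbf y)=(\mathbf H\mathbf e,\mathbf f\cdot\mathbf e+b)$. Splitting according to whether $\mathbf e\in T'$ bounds the distance between the two output laws by $3/5+0.02<2/3$. ∎

### B. The Candidate Codes

Fix $r\ge2$, $m\ge1$, and vectors $\mathbf a_1,\dots,\mathbf a_B\in\mathbb F_2^m$. Take a complete $B$-ary tree whose leaves have height $1$ and whose root has height $r$. A *labeling* gives each node $v$ a bit $\theta_v$ and a vector $\mathbf b_v\in\mathbb F_2^m$, subject to
$$\begin{aligned}\theta_{v_i}&=\theta_v+\mathbf a_i\cdot\mathbf b_v&&\text{if $v_i$ is the $i$-th child of $v$},\\ \theta_v&=\mathbf 1\cdot\mathbf b_v&&\text{if $v$ is a leaf}.\end{aligned}\tag{4}$$
We call the entries of the vectors $\mathbf b_v$ *symbols*. They determine all the bits $\theta_v$.

Put $\delta=1/(100rm)$. Encode each symbol of an internal node with a lock. Encode each symbol of a leaf with an odd-length repetition code whose error probability is at most $\delta$. Every block has length $O_p(\log^2(rm))$.

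The encodings of all labelings form a linear code $E$, and the root bit is a nonzero linear functional $\theta$ on $E$. Define the split pair
$$C_1=\{(\mathbf c,\mathbf c')\in E^2:\theta(\mathbf c)=0\},\qquad C_2=\{(\mathbf c,\mathbf c')\in E^2:\theta(\mathbf c')=0\}.\tag{5}$$

A procedure that recovers a root bit with failure probability at most $1/20$ gives a detector. Run it in parallel on the first halves of three observations, and output $1$ exactly when all three results are zero. The error probability is at most $1/8+3/20<1/3$. In this case also $Q_1\le3n$, where $n$ is the length of the pair, because the three observations can be read in full.

**Lemma 7.** *If a split pair of length $n$ has $Q_1\le3n$, then there is a good split pair of length $50n$ with the same $Q_s$ for every $s$.*

*Proof.* The binary entropy of $0.1$ is less than $0.47$. A union bound over a random code and its dual therefore gives a $[50n,25n]$ code $G$ whose distance and dual distance both exceed $5n$. Any $5n$ coordinates of a uniform codeword of $G$ are independent and uniform.

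Let $C_i'$ consist of the words of $G$ whose first $n$ coordinates lie in $C_i$. These codes form a split pair of dimension at least $24n$, so the pair is good. In a uniform word of $C_i'$, the first $n$ coordinates are uniform in $C_i$. Any $3n$ other coordinates are uniform and independent of them.

Ignoring the new coordinates shows that no $Q_s$ increases. A detector of cost at most $3n$ can simulate the new coordinates with fair coins, so no $Q_s$ decreases. ∎

### C. What a Detector Has to Read

For the lower bounds, we use the standard domination of a binary-input channel by an erasure channel. By Lemma 6, the two output laws of a lock can be written as $\frac13W_*+\frac23W_b$, where the law $W_*$ does not depend on $b$. A lock's output can thus be simulated from its symbol after an erasure of probability $1/3$.

The observations consist of $2N$ trees. For each internal node $v$, let $R_v\subseteq\{1,\dots,m\}$ contain each index with probability $2/3$, independently of everything else. A node is *touched* when the detector reads an entry that belongs to it or to a descendant. At the end of each round, a genie reveals:

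- for every touched internal node $v$, the set $R_v$ and the symbols of $\mathbf b_v$ indexed by $R_v$;
- every leaf symbol from whose block an entry has been read.

The detector can generate its channel outputs from this information and extra coins. It therefore suffices to prove lower bounds against the genie.

At the end of the execution, call a leaf *solved* if all its symbols have been revealed. Call an internal node $v$ *solved* if some set $J$ of its solved children has odd size and satisfies
$$\operatorname{supp}\Big(\sum_{i\in J}\mathbf a_i\Big)\subseteq R_v.\tag{6}$$
By induction, every solved node is touched.

**Lemma 8.** *A successful detector for the pair (5) solves some root with probability at least $1/3$, under either code.*

*Proof.* Fix the coins and a genie transcript. We claim that the subtree of any unsolved node $v$ has a labeling with $\theta_v=1$ in which all revealed symbols are zero.

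For a leaf, set one unrevealed symbol to $1$ and the others to $0$. For an internal node, consider the equations
$$(\mathbf b_v)_j=0\quad(j\in R_v),\qquad \mathbf a_i\cdot\mathbf b_v=1\quad(v_i\text{ solved}),$$
where the first group is omitted if $v$ is untouched. The system is inconsistent only if some of its equations sum to $0=1$. That would give a set $J$ of odd size satisfying (6). Hence a solution exists.

With this solution and $\theta_v=1$, equation (4) gives the bit $0$ to every solved child. Use the zero labeling below each child with bit $0$. Each child with bit $1$ is unsolved, so induction supplies a labeling below it. This proves the claim.

Suppose that no root is solved. In each tree, adding the labeling from the claim is a bijection that flips the root bit and preserves the revealed symbols. The law of these symbols therefore does not depend on the root bits. The sets $R_v$ are independent of the labelings, so the transcript has the same probability under both codes.

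It follows that the probability of solving some root is the same under both codes, and that it bounds the distance between the two transcript laws. Success requires this distance to be at least $1/3$. ∎

For Theorem 4, we need vectors for which (6) is easy to satisfy after seeing $R_v$ and hard to satisfy beforehand. The second property below is the usual expansion of a sparse random matrix, as in expander codes [14].

**Lemma 9.** *Let $m\ge2$, $w=\lceil16r\log m\rceil$, $B=4^w$, and $d=\lfloor m/(2^{16}w)\rfloor$. If $d\ge1$, there are $\mathbf a_1,\dots,\mathbf a_B\in\mathbb F_2^m$ such that:*

1. *Every set of at least $m/3$ coordinates contains the support of some $\mathbf a_i$.*
2. *If $1\le|J|\le d$, then $\sum_{i\in J}\mathbf a_i$ has weight at least $|J|w/2$.*

*Proof.* Independently for each $i$, let $\mathbf a_i$ be a sum of $w$ independent uniform unit vectors. The first property fails with probability at most $2^m\exp(-B3^{-w})$. This is less than $1/2$, since $(4/3)^w\ge m+1$.

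Fix $J$ of size $j\le d$. Its sum can have weight below $jw/2$ only if more than $jw/4$ of its $jw$ draws repeat an earlier draw. Each draw does so with conditional probability at most $jw/m\le2^{-16}$. The probability for this $J$ is therefore at most $2^{jw}2^{-4jw}=8^{-jw}$. The second property fails with probability at most $\sum_{j\ge1}B^j8^{-jw}<1/2$. ∎

### D. Proofs of the Separations

*Proof of Theorem 4.* Use the vectors of Lemma 9. For fixed $r$ we have $d=\Theta(m/\log m)$, and the pair (5) has length $m^{O(r^2)}$.

To recover a root bit, start at the root and descend one level per round. At an internal node, read all $m$ locks and move to the first child $i$ for which all locks in $\operatorname{supp}(\mathbf a_i)$ have opened. At the leaf, read all $m$ blocks. Summing (4) along the path gives the root bit.

The choice of each node depends only on the noise at earlier nodes. Some decoded symbol is therefore wrong with probability at most $rm\delta=1/100$. By Lemma 9, the descent can get stuck only where fewer than $m/3$ locks open. Hoeffding's inequality bounds the probability of this by $re^{-2m/225}$, which is at most $1/100$ for large $m$. Hence $Q_r=O(m\log^2m)$.

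Now suppose that a successful $s$-round detector has cost $L<md^{r-s}$. In particular, $L\le m^r$. For a touched internal node $v$, let $S_v$ be the set of its children that are first touched in the same round as $v$. Call $v$ *lucky* if some $J\subseteq S_v$ with $1\le|J|\le d$ satisfies (6).

The set $S_v$ has at most $L$ elements and is chosen before anything about $R_v$ is revealed. Also, $(2/3)^{w/2}\le2^{-w/4}\le m^{-4r}$. Conditioned on the history at the moment when $v$ is first touched, Lemma 9 bounds the probability that $v$ is lucky by
$$\sum_{j\ge1}L^j(2/3)^{jw/2}\le2m^{-3r}.$$
At most $rL$ nodes are touched. A lucky node therefore exists with probability at most $2rm^{-2r}<1/3$.

Assume that no node is lucky. We claim that a solved node of height $h$, first touched in round $j$, has at least
$$m\,d^{\,h-1-(s-j)}\tag{7}$$
reads in its subtree. A solved leaf has at least $m$ reads and $j\le s$, so the claim holds for $h=1$.

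For an internal node $v$, take a set $J$ that shows it to be solved. Every child in $J$ is first touched in round $j$ or later. There are two cases.

- Some child in $J$ is first touched after round $j$. The induction hypothesis for that child alone gives (7).
- We have $J\subseteq S_v$. Then $|J|>d$, since $v$ is not lucky. The children in $J$ have disjoint subtrees, each with at least $md^{\,h-2-(s-j)}$ reads. This again gives (7).

For a root, (7) is at least $md^{r-s}>L$. A root is thus solved only if some node is lucky, which contradicts Lemma 8. We conclude that $Q_s\ge md^{r-s}$, and Lemma 7 makes the pair good. ∎

*Proof of Theorem 5.* Take $B=m=100r$, and let $\mathbf a_i$ be the $i$-th unit vector. At each internal node, read the locks one at a time until one opens, and then move to the corresponding child. Give up if $m$ locks in total do not suffice. At the leaf, read all blocks.

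Each new lock opens independently with probability at least $2/5$. The expected number of trials for $r-1$ openings is at most $5r/2$, so the procedure gives up with probability at most $1/40$. It reads at most $2m$ blocks, and one of them is decoded wrongly with probability at most $2m\delta\le1/100$. The total failure probability is below $1/20$. Hence $Q_\infty=O_p(r\log^2r)$.

For unit vectors, (6) means that $J\subseteq R_v$. A solved root therefore has a path to a touched leaf on which every step from a node $v$ uses an index in $R_v$. A one-round detector of cost $L$ touches at most $L$ leaves, chosen independently of these sets. It solves a root with probability at most $L(2/3)^{r-1}$. Lemma 8 gives the lower bound, and Lemma 7 makes the pair good. ∎

## V. Open Problems

### A. Unlimited Rounds

For fixed $p$, the largest $Q_1$ among pairs with $Q_\infty\le Q$ lies between $2^{\Omega(Q/\log^2Q)}$ and $2^{O(Q)}$. The squared logarithm comes from the length of a lock. We do not know whether it can be removed.

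### B. Efficient Removal of Rounds

Algorithm 1 evaluates mutual informations, and the resulting detector samples from a conditional law. We have no efficient procedure for either task. Can a polynomial-time detector always lose one round while remaining efficient and reading only polynomially more bits?

### C. Other Codes and Other Noise

Our separating codes are built for the purpose, and the trade-off for standardized LDPC and polar codes remains open. So does the trade-off under the worst-case observations of [1], since Lemma 3 needs independent noise on disjoint positions.

## VI. Conclusion

For two binary linear codes on a binary symmetric channel with $0<p<1/2$, and for fixed $s<r$, passing from $r$ rounds to $s$ rounds raises the number of reads to the power $r-s+1$ in the worst case, up to polylogarithmic factors. Noise makes adaptivity useful, because the detector can learn which parts of an observation are reliable. Linearity limits the gain from each round to a polynomial.
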